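\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\operatorname{\mathbf E}}
\newcommand{\pos}[1]{\left[#1\right]^{+}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\VA}{\texttt{V-add}}
\newcommand{\eps}{\varepsilon}

\title{Prophet inequality for matching:\\ pricing the vertices without consulting the prophet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online selection of a matching when the edges have independent non-negative values with known distributions and arrive in an unknown order that does not depend on the values. Gravin and Wang proved that in bipartite graphs some static vertex prices earn at least one third of the prophet's expected payoff. We give a short proof of this theorem, valid for all finite loopless multigraphs. Each vertex is priced at the total expected surplus of its incident edges. These price equations do not involve the optimal matching or any relaxation of it, and after a one-line rearrangement they are the fixed-point equations of a contraction. The proof needs no second sample of the values, no convex program, and no appeal to Brouwer's theorem. Iterating the contraction also computes the prices.
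\end{abstract}

\section{Introduction}
\label{sec:intro}

The prophet inequality of Krengel and Sucheston~\cite{KS77} concerns a gambler who sees independent non-negative rewards $X_1,\dots,X_n$ in turn and may keep one of them. It says that the gambler can secure half of $\Ex[\max_i X_i]$, the expected payoff of a prophet who sees all rewards at once. Samuel-Cahn~\cite{SC84} showed that a fixed threshold is enough. One of her thresholds (see also~\cite[Section~3.2]{Zhang26}) is the solution of
\begin{equation}
\label{eq:SC}
\tau=\sum_{i=1}^n \Ex\pos{X_i-\tau},\qquad\text{where }\pos{x}=\max\{x,0\}.
\end{equation}
With this threshold the gambler earns at least $\tau$ in expectation, and the prophet at most $2\tau$.

\paragraph{Matching.}
In the matching version of the problem the rewards sit on the edges of a graph, and the selected edges must be vertex-disjoint. Gravin and Wang~\cite{GW} studied \emph{vertex-additive} policies, which post a price $p_u$ on each vertex and take an available edge $uw$ whenever its value is at least $p_u+p_w$. Their main theorem states that in every bipartite multigraph there are prices that earn a third of the prophet's payoff, whatever the fixed order of arrival.

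\paragraph{Non-adaptivity and simplicity.}
The policy is simple, but the known constructions of its prices are less so. The original proof and the shorter one of Correa et al.~\cite{CCFPW} have two steps in common with the recent arguments for intersections of matroids~\cite{KP26,MNV26}. They first extract statistics from the optimal offline solution or from a fractional relaxation, and write price equations in terms of these statistics. They then show that the equations are solvable, by tracking the errors of an iterative algorithm, by Brouwer's theorem, or by minimizing a convex potential.

\paragraph{Our results.}
We prove the theorem of Gravin and Wang without the first step, and with a second step of a few lines (Theorem~\ref{th:main}). Our prices solve the direct analogue of~\eqref{eq:SC},
\[
p_u=\sum_{e=uw}\Ex\pos{v_e-p_u-p_w}\qquad\text{for every vertex }u,
\]
where $v_e$ is the value of the edge $e$ and the sum runs over all edges at $u$. If the prices add up to $2S$, then the policy earns at least $S$ and the prophet at most $3S$. To see that the equations have a solution, add $p_u$ to every term of the sum. The term becomes $\Ex\max\{p_u,\,v_e-p_w\}$, and the system turns into the fixed-point equation of a contraction.

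The contraction also gives an algorithm. In a graph with vertex set $V$, edge set $E$ and maximum degree $\Delta$, it finds prices that earn a $\frac13-\eps$ fraction of the prophet's payoff in $O\bigl(\Delta\log\frac{|V|+|E|}{\eps}\bigr)$ rounds (Theorem~\ref{th:alg}). Here the values are assumed to have finite means, and a round evaluates one expectation of the form $\Ex\pos{v_e-t}$ per edge. The algorithm of~\cite{GW} has no factor $\Delta$, but it must be given statistics of the optimal matching. For such input the same rearrangement recovers their bound on the number of rounds (Proposition~\ref{pr:GW}). We do not revisit the lower bound of $2.25$ that is also proved in~\cite{GW}.

\subsection{Related Work}
\label{sec:related}

Kleinberg and Weinberg~\cite{KW12} gave a $(4k-2)$-approximation with adaptive thresholds for the intersection of $k$ matroids; bipartite matching is a case of $k=2$. Ezra et al.~\cite{EFGT20} obtained a guarantee slightly above $1/3$ in general graphs, and Aminian et al.~\cite{ANN26} obtained $(3-\sqrt5)/2$ in bipartite graphs. These two results use contention resolution rather than vertex prices.

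\paragraph{Static prices.}
Splitting the payoff into revenue and surplus is standard~\cite{KW12,FGL15}, and the idea of balancing each vertex price against the surplus of its edges is due to Gravin and Wang~\cite{GW}. The shortest earlier proof of their theorem that we know is that of Correa, Cristi, Fielbaum, Pollner and Weinberg~\cite{CCFPW}. They obtain a $(d+1)$-approximation by item prices when buyers want at most $d$ items, so the extension to non-bipartite graphs is already theirs. Their equations count surplus only on the optimal allocation, and a solution is supplied by Brouwer's theorem. Kalantarzadeh and Pashkovich~\cite{KP26} and MacRury, Nuti and Vondr\'ak~\cite{MNV26} obtain a $(k+1)$-approximation for intersections of $k$ matroids. They pass to a Bernoulli instance through the ex-ante relaxation, and find the prices by Brouwer's theorem or from a convex potential.

Our accounting is the one used in these papers: the surplus lost on blocked edges is paid for by the prices collected (see in particular~\cite[Section~3]{MNV26}). What we add is that the surplus may be taken over all edges with their original distributions, and that the resulting system has the contracting form~\eqref{eq:T}. We have not found this argument in the literature. The contraction uses that an edge has only two endpoints, so it does not replace the more general arguments above.

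\paragraph{Recursions and contractions.}
Ma et al.~\cite{MRST20} obtain a $1/(1+L)$ guarantee in network revenue management, with at most $L$ resources per product, from a related backward recursion. Their coefficients vary with time and depend on the sequence of arrival distributions. Our map~\eqref{eq:T} contracts for the same reason as the discounted value operators of Shapley~\cite{Shapley53}. It is a damped iteration of the price equations. Damping is also used in the algorithm of~\cite{GW}, and Arnosti et al.~\cite{ANNS26} use it to obtain a contraction in dynamic matching with abandonment.

\section{Preliminaries}
\label{sec:prelim}

Let $G=(V,E)$ be a finite multigraph without loops. We write $e=uw$ if $e$ has endpoints $u$ and $w$. Parallel edges are counted separately, both in sums and in the degree $d_u$ of a vertex $u$. Let $\Delta=\max_u d_u$.

\paragraph{Bayesian online selection problem.}
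The edges have independent random values $v_e\ge0$. The graph and the distributions are known. The edges arrive one at a time in an unknown order $\sigma$, which is fixed before the values are drawn. On seeing an edge and its value, a policy accepts or rejects it for good, and the accepted edges must form a matching. We assume that every $v_e$ has a finite mean.\footnote{This loses nothing in Theorem~\ref{th:main}. If $\Ex[v_e]=\infty$ for some $e$, post prices so high that every edge falls below its threshold with positive probability. Then $e$ is available on arrival with positive probability, independently of $v_e$, and the policy has infinite expected payoff.}

\paragraph{Approximation guarantees.}
The payoff of a policy is the total value of the edges it accepts. The benchmark is
\[
\opt=\Ex\Bigl[\,\max_{\text{matchings }M}\ \sum_{e\in M}v_e\Bigr].
\]
A guarantee for every fixed $\sigma$ extends, by conditioning, to random orders that are independent of the values.

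\section{Online Algorithm}
\label{sec:alg}

Given non-negative prices $p=(p_u)_{u\in V}$, put $p(e)=p_u+p_w$ for $e=uw$. Call an edge \emph{free} if, when it arrives, neither endpoint is covered by an accepted edge. The vertex-additive policy with prices $p$ accepts $e$ exactly when $e$ is free and $v_e\ge p(e)$. We write $\VA(p)$ for its expected payoff under the order $\sigma$, and
\[
s_e(p)=\Ex\pos{v_e-p(e)}
\]
for the \emph{expected surplus} of $e$.

\subsection{Analysis of vertex-additive policies}

Let $C$ be the random set of vertices covered at the end of the run, and $F$ the random set of free edges. Every edge outside $F$ has an endpoint in $C$.

\begin{lemma}
\label{lem:payoff}
For all non-negative prices $p$ and every order $\sigma$,
\[
\VA(p)=\Ex\Bigl[\,\sum_{u\in C}p_u+\sum_{e\in F}s_e(p)\Bigr].
\]
\end{lemma}

\begin{proof}
Split the value of each accepted edge into revenue $p(e)$ and surplus $v_e-p(e)$. The total revenue is $\sum_{u\in C}p_u$ and the total surplus is $\sum_{e\in F}\pos{v_e-p(e)}$. The event $e\in F$ depends only on the values of earlier edges, so it is independent of $v_e$. Hence $e$ contributes $\Pr[e\in F]\cdot s_e(p)$ to the expectation of the total surplus.
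\end{proof}

\subsection{Choice of the prices}

We ask that each vertex cost as much as the expected surplus of all its edges:
\begin{equation}
\label{eq:prices}
p_u=\sum_{e\ni u}s_e(p)\qquad\text{for all }u\in V.
\end{equation}
Any solution is non-negative, and Lemma~\ref{lem:exist} below shows that there is exactly one.

\begin{theorem}
\label{th:main}
There are non-negative vertex prices $p$, namely the solution of~\eqref{eq:prices}, such that $\VA(p)\ge\opt/3$ for every order $\sigma$.
\end{theorem}

\begin{proof}
Write $s_e=s_e(p)$ and $S=\sum_{e\in E}s_e$. Every edge outside $F$ has an endpoint in $C$, so by~\eqref{eq:prices}
\begin{equation}
\label{eq:cover}
\sum_{u\in C}p_u+\sum_{e\in F}s_e\ \ge\ \sum_{e\notin F}s_e+\sum_{e\in F}s_e\ =\ S.
\end{equation}
Lemma~\ref{lem:payoff} gives $\VA(p)\ge S$.

A matching $M$ uses each vertex at most once, and $v_e\le p(e)+\pos{v_e-p(e)}$. Therefore
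\[
\sum_{e\in M}v_e\ \le\ \sum_{u\in V}p_u+\sum_{e\in E}\pos{v_e-p(e)}.
\]
The first sum on the right equals $2S$ by~\eqref{eq:prices}, and the second has expectation $S$. Hence $\opt\le3S$.
\end{proof}

\subsection{Solution of the price equations}

\begin{lemma}
\label{lem:exist}
System~\eqref{eq:prices} has a unique solution in $\R^V$.
\end{lemma}

\begin{proof}
Add $d_up_u$ to both sides of~\eqref{eq:prices} and use $p_u+\pos{v_e-p_u-p_w}=\max\{p_u,\,v_e-p_w\}$. The system becomes $p=T(p)$, where
\begin{equation}
\label{eq:T}
T(p)_u=\frac{1}{d_u+1}\sum_{e=uw}\Ex\max\{p_u,\ v_e-p_w\}.
\end{equation}
If no price moves by more than $\delta$, then none of the $d_u$ maxima moves by more than $\delta$. So $T$ shrinks $\ell_\infty$-distances by the factor $\Delta/(\Delta+1)<1$, and has a unique fixed point by the contraction mapping principle.
\end{proof}

This completes the proof of Theorem~\ref{th:main}. The remaining statements concern computation only. Since $T(p)_u=\bigl(d_up_u+\sum_{e\ni u}s_e(p)\bigr)/(d_u+1)$, applying $T$ takes one evaluation of $s_e$ per edge. We take these evaluations to be exact.

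\begin{theorem}
\label{th:alg}
Let $p$ solve~\eqref{eq:prices}, and let $p^{(k)}=T^k(0)$. Then $p^{(k)}\ge0$ and $\|p^{(k)}-p\|_\infty\le \exp\bigl(-\tfrac{k}{\Delta+1}\bigr)\cdot\opt$. If $0<\eps<\frac13$ and $k\ge(\Delta+1)\ln\frac{|V|+2|E|}{\eps}$, then $\VA(p^{(k)})\ge(\frac13-\eps)\,\opt$ for every order $\sigma$.
\end{theorem}

\begin{proof}
The map $T$ preserves non-negativity. The initial error is $\|p\|_\infty\le S\le\VA(p)\le\opt$, and each round multiplies the error by at most $1-\frac1{\Delta+1}$. This proves the first claim.

Let $\delta=\|p^{(k)}-p\|_\infty$, so that $s_e(p^{(k)})\ge s_e(p)-2\delta$. Apply Lemma~\ref{lem:payoff} to $p^{(k)}$. Inequality~\eqref{eq:cover} for $p$ also holds with the sets $C$ and $F$ of this run, since every edge outside $F$ still has an endpoint in $C$. Thus $\VA(p^{(k)})\ge S-(|V|+2|E|)\,\delta\ge(\frac13-\eps)\,\opt$.
\end{proof}

Finally, we apply the same rearrangement to the system solved by Gravin and Wang,
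\begin{equation}
\label{eq:GW}
p_u=\sum_{w\ne u}\pos{M_{uw}-Q_{uw}(p_u+p_w)}\qquad\text{for all }u\in V.
\end{equation}
Here $Q_{uw}$ is the probability that the optimal matching joins $u$ to $w$, and $M_{uw}$ is the expected value it collects between them. Both arrays are symmetric and non-negative, and $q_u=\sum_{w\neq u}Q_{uw}\le1$. Let $H(p)_u$ be the average of the two sides of~\eqref{eq:GW}.

\begin{proposition}
\label{pr:GW}
System~\eqref{eq:GW} has a unique solution $p^*$, and $\|H^k(0)-p^*\|_1\le2^{-k}\sum_{u}\sum_{w\ne u}M_{uw}$.
\end{proposition}

\begin{proof}
As in Lemma~\ref{lem:exist},
\[
2H(p)_u=(1-q_u)\,p_u+\sum_{w\ne u}\max\{Q_{uw}p_u,\ M_{uw}-Q_{uw}p_w\}.
\]
Fix a pair $\{u,w\}$ and drop the subscripts on $M$ and $Q$. The pair contributes one maximum to coordinate $u$ and one to coordinate $w$. Together they equal $(Qp_u,\,Qp_w)$ if $Q(p_u+p_w)\ge M$, and $(M-Qp_w,\,M-Qp_u)$ if $Q(p_u+p_w)\le M$. Both formulas are $Q$-Lipschitz in the $\ell_1$-norm of $(p_u,p_w)$. So is the whole contribution, as one sees by splitting a segment where it crosses from one region to the other. Summing over pairs,
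\[
2\,\|H(p)-H(p')\|_1\le\sum_u(1-q_u)\,|p_u-p'_u|+\sum_u q_u\,|p_u-p'_u|=\|p-p'\|_1 .
\]
Thus $H$ is a $\frac12$-contraction. Its fixed point $p^*$ is the unique solution of~\eqref{eq:GW}. It is non-negative, so~\eqref{eq:GW} gives $\|p^*\|_1\le\sum_u\sum_{w\ne u}M_{uw}$, and the bound follows.
\end{proof}

Hence $O\bigl(\log\eps^{-1}+\log\sum M_{uw}\bigr)$ rounds bring the iterate within $\ell_1$-distance $\eps$ of $p^*$. This is the bound that~\cite{GW} prove for their own update rule.

\end{document}
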